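\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\hT}{\widehat{T}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\ds}{\delta^*_\epsilon}
\newcommand{\Beval}{B_{\textnormal{eval}}}
\newcommand{\Leb}{\textnormal{Leb}}
\newcommand{\Poi}{\textnormal{Poisson}}

\begin{document}
\title{Limits on Testing Algorithmic Stability:\\ A Short Proof by Greedy Peeling}
\author{Claude}
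\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A black-box test of algorithmic stability tries to certify, only by running a learning algorithm, that deleting one training point rarely changes its predictions by much. Luo and Barber bounded the power of every valid test of this kind in terms of its training budget, its sample sizes, and the sizes of the data spaces. We give a short, self-contained proof of their theorem. The new step is greedy: we repeatedly spoil the algorithm on the inputs that the test inspects least, relative to their contribution to stability. The resulting lemma needs only the pigeonhole principle. It replaces both the measure-theoretic equipartition previously used for randomized algorithms and the concentration argument used for deterministic ones. It also gives a smaller error term in the deterministic case and the sharp exponent in the randomized case.
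\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\cX$ be a feature space and $\cY$ a response space. A learning algorithm turns a data set and a random seed into a fitted model:
\[
\cA:\ \bigcup_{m\geq0}(\cX\times\cY)^m\times[0,1]\ \to\ \{\textnormal{measurable functions }\cX\to\bbR\}.
\]
Informally, $\cA$ is \emph{stable} if no single training point has much effect on its predictions. Stability underlies generalization bounds \citep{BE} and coverage guarantees for the jackknife \citep{BCRT}. It can be enforced by ensembling \citep{BS}, but one may prefer to leave the algorithm as it is and check its stability by experiment.

\citet{KB} showed that, with limited data from an uncountable space, such an experiment can do little better than guessing. \citet{LB} treated spaces of any size and tests with a finite training budget. Their main theorem gives three bounds on power: two statistical bounds, which reflect the numbers of observed responses and features, and a computational bound. They proved the computational bound twice, by different methods, once for randomized algorithms and once, in a slightly weaker form, for deterministic algorithms. Is there one elementary reason behind both results?

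\subsection{Overview of contributions}
We reprove all three bounds, with the same constants, using two short lemmas. The idea behind the computational bound is the following. Divide the inputs of $\cA$ into small cells. If the test can visit only $k$ cells, then there is a cell on which spoiling $\cA$ removes some fraction of the probability of stability, and at most $k$ times that fraction of the power. Repeat this until the algorithm is unstable. At that point, validity limits the power that remains. The cells need not be balanced, so intervals of seeds serve for randomized algorithms, and histograms of the training data serve for deterministic ones.

\paragraph{Organization.}
Section~\ref{sec:background} sets up the testing problem. Section~\ref{sec:results} states the results and compares the proof with earlier work, and Section~\ref{sec:discussion} discusses the method. Section~\ref{sec:proof} contains the whole proof of the main theorem. The appendices treat its variants.

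\section{Background and problem setup}\label{sec:background}
We use the framework of \citet{LB}. Fix $n\geq1$, $\epsilon\geq0$, $\delta\in[0,1)$ and $\alpha\in(0,1)$. Singletons, algorithms and tests are taken to be measurable.

\subsection{Algorithmic stability and valid tests}
For a distribution $P$ on $\cX\times\cY$, draw $(X_1,Y_1),\dots,(X_{n+1},Y_{n+1})\sim P$ and $\xi\sim\textnormal{Unif}[0,1]$, all independently. Let $\cD_m$ consist of the first $m$ points, and put $\hf_m=\cA(\cD_m;\xi)$.

\begin{Definition}[Algorithmic stability]
Let
\[
\cS=\big\{|\hf_n(X_{n+1})-\hf_{n-1}(X_{n+1})|\leq\epsilon\big\},\qquad \ds=1-\bbP_P\{\cS\}.
\]
The triple $(\cA,P,n)$ is \emph{$(\epsilon,\delta)$-stable} if $\ds\leq\delta$.
\end{Definition}

A test $\hT$ receives $N_\ell$ labeled points from $P$ and $N_u$ unlabeled points from the marginal $P_X$, all independent. It returns $1$ to certify stability and $0$ otherwise. It is \emph{valid} at level $\alpha$ if
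\begin{equation}\label{eq:valid}
\bbP_P\{\hT=1\}\leq\alpha\quad\textnormal{whenever $(\cA,P,n)$ has $\ds>\delta$.}
\end{equation}
It is \emph{valid for deterministic algorithms} if \eqref{eq:valid} holds for those $\cA$ that ignore the seed.\footnote{If reordering the data never changes the output of the algorithm under study, our proofs need \eqref{eq:valid} only for algorithms with this symmetry. \citet{LB} also allow the seed to be recoupled when the data are reordered. Their proof, like ours, applies \eqref{eq:valid} to an algorithm altered on a set of seeds, which need not retain that weaker symmetry. We therefore state \eqref{eq:valid} without a symmetry restriction. Appendix~\ref{app:sym} shows how to retain the weaker symmetry too, under a mild condition on the fitted models.}

\subsection{Black-box tests with a training budget}
\begin{Definition}[Black-box test]\label{def:test}
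A \emph{black-box test with budget $B>0$} makes a finite sequence of calls $(\cD^{(r)},\xi^{(r)})$, and after each one it observes the entire fitted model $\cA(\cD^{(r)};\xi^{(r)})$. Each call, the decision to stop, and the final answer are functions of the given data, the test's own independent randomness, and the models observed so far. Every run satisfies $\sum_r|\cD^{(r)}|\leq B$.
\end{Definition}
Thus the test may choose its seeds, invent training data, and adapt to what it has seen. The budget $B$ is written $B_{\textnormal{train}}$ in \citet{LB}.

\section{Main results on the power of black-box tests}\label{sec:results}
A bound with a zero denominator is read as $+\infty$.

\begin{Theorem}[{\citealp[Theorem 1]{LB}}]\label{thm:main}
Let $\hT$ be a black-box test with budget $B$ that is valid at level $\alpha$, and let $(\cA,P,n)$ be $(\epsilon,\delta)$-stable. Put $\widetilde\delta=(\delta+\frac1n)\wedge1$. Then the following hold.
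\begin{itemize}
\item (Computational limit.)
\begin{equation}\label{eq:comp}
\bbP_P\{\hT=1\}\leq\alpha\left(\frac{1-\ds}{1-\delta}\right)^{B/n}.
\end{equation}
\item (Statistical limits.)
\begin{equation}\label{eq:stat}
\bbP_P\{\hT=1\}\leq\alpha\cdot\min\left\{
\frac{\left(\frac{1-\ds}{1-\delta}\right)^{N_\ell/n}}{1-\big(\frac{B}{|\cY|}\wedge1\big)},\ 
\frac{\left(\frac{1-\ds}{1-\widetilde\delta}\right)^{(N_\ell+N_u)/n}}{1-\big(\frac{B}{|\cX|}\wedge1\big)}\right\}.
\end{equation}
\end{itemize}
\end{Theorem}

The same two lemmas handle deterministic algorithms.

\begin{Theorem}\label{thm:det}
Let $\hT$ be a black-box test with budget $B$ that is valid at level $\alpha$ for deterministic algorithms. Let $\cA$ be deterministic and $(\cA,P,n)$ be $(\epsilon,\delta)$-stable. Then \eqref{eq:stat} holds. If also $\delta+\frac1n<1$ and every atom of $P$ has mass less than $0.2$,\footnote{On a standard Borel space, the atoms of $P$ are its point masses. \citet{LB} make the same identification when they split $P$ into discrete and nonatomic parts.} then, with $c=1/(400e)$,
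\begin{equation}\label{eq:det}
\bbP_P\{\hT=1\}\leq\max\big\{\alpha,\,e^{1-c\sqrt n}\big\}\left(\frac{1-\ds}{1-\delta-\frac1n}\right)^{B/n}.
\end{equation}
\end{Theorem}
Since $e^{1-c\sqrt n}\leq 2e/(c^2n)$, this implies \citet[Theorem 2]{LB}, where the prefactor is $\alpha+C/n$ for a universal constant $C$.

\paragraph{The sharp exponent.}
One observation of the event $\cS$ takes two calls, of total size $2n-1$. A small change to the proof shows that this is the right unit in which to measure the budget.

\begin{Proposition}\label{prop:sharp}
The bound \eqref{eq:comp} holds with exponent $B/(2n-1)$ in place of $B/n$. A valid test attains this improved bound whenever $m=B/(2n-1)$ is an integer, $N_\ell\geq mn$, $N_\ell+N_u\geq m(n+1)$ and $\alpha\leq(1-\delta)^m$.
\end{Proposition}
The test in question is the binomial test of \citet{KB}. The larger exponent reported for it in \citet[Proposition 1]{LB} comes from charging $n$, rather than $2n-1$, for each trial.

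\paragraph{Comparison with existing work.}
The only earlier proofs we know of Theorem~\ref{thm:main} and its deterministic version are those of \citet{LB}. For \eqref{eq:comp}, they partition the seeds into sets that have both equal measure and equal conditional probability of instability, citing \citet{BSh} for the existence of such a partition. They then average over all unions of a given number of these sets and take a limit of ratios of binomial coefficients. For deterministic algorithms they start again, with a random modification of $\cA$, Hoeffding's inequality, and a multinomial estimate derived from the Berry--Esseen theorem. Our Lemma~\ref{lem:peel} replaces both arguments. It accepts any partition into cells of small probability, and the remaining estimate for Theorem~\ref{thm:det} is a direct use of Stirling's formula.

Several ingredients are borrowed. Altering an algorithm where the test does not look, and contaminating $P$ with a rarely used value, are ideas of \citet{KB}. Averaging over that value, and grouping inputs by seed or by histogram, come from \citet{LB}. In particular, Section~\ref{sec:stat} is their statistical argument, condensed and carried out for $\cX$ and $\cY$ together. Lemma~\ref{lem:trap} collects the separate constructions of unstable algorithms, using a large constant where those papers use a maximum over permutations. The rule in Lemma~\ref{lem:peel} is a weighted form of greedy peeling for dense subgraphs \citep{AITT,Cha}, and its logarithmic accounting resembles the analysis of greedy set cover \citep{Chv}. What is new here is its use to bound the power of a stability test.

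\section{Discussion}\label{sec:discussion}
The proof shows that randomized and deterministic algorithms differ only in how finely their inputs can be divided. A seed supplies cells of arbitrarily small probability. Without a seed the cells must come from the data, and their size accounts for the corrections in \eqref{eq:det}.

The definition of stability enters the computational bound only through Lemma~\ref{lem:trap}, which uses the fact that changing the output on a given input can force a failure there. The method may therefore be useful for other properties that ask for a small probability of failure. We have not determined the optimal power when $B$ is comparable to $|\cX|$ or $|\cY|$, a question raised by \citet{LB}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Write $\pi=\bbP_P\{\hT=1\}$ for the power, and assume $\pi>0$. A \emph{query} is a pair $(\cD,\xi)$ with $|\cD|=n$. A \emph{trap} is a measurable set of queries that is invariant under reordering $\cD$. A run of the test \emph{meets} a trap if one of its calls lies in it. For a trap $W$ and a data distribution $Q$, define
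\[
u_Q(W)=\bbP_Q\{\hT=1\textnormal{ and the run does not meet }W\},\qquad
s_Q(W)=\bbP_Q\{\cS\textnormal{ and }(\cD_n,\xi)\notin W\}.
\]
Both quantities refer to the original algorithm $\cA$. They are the power and the stability that survive when $\cA$ is spoiled on $W$.

\begin{Lemma}\label{lem:trap}
If $s_Q(W)<1-\delta$, then $u_Q(W)\leq\alpha$.
\end{Lemma}
\begin{proof}
Let $\cA_L$ return the constant function $L$ on $W$ and agree with $\cA$ on all other inputs. Under $Q$, the stability event for $\cA_L$ has probability at most
\[
s_Q(W)+\bbP_Q\{\hf_{n-1}(X_{n+1})\geq L-\epsilon\}.
\]
For large $L$ this is below $1-\delta$, so the test certifies $\cA_L$ with probability at most $\alpha$. A run on $\cA$ that does not meet $W$ is also the run on $\cA_L$ with the same data and randomness.
\end{proof}

It remains to find traps that remove enough stability and little power.

\subsection{Statistical limits: a rarely used value}\label{sec:stat}
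Let $(\cV,N,\delta')$ be either $(\cY,N_\ell,\delta)$ or $(\cX,N_\ell+N_u,\delta+\frac1n)$. We may assume $|\cV|>B$ and $\delta'<1$. For $v\in\cV$, let $W_v$ consist of the queries in which some point has $\cV$-coordinate $v$. A run meets at most $B$ of these traps. So, by averaging, among any $M$ distinct values there is a $v$ with
\[
u_P(W_v)\geq(1-B/M)\,\pi .
\]
Take $t>0$ with $t^n<(1-\delta')/(1-\ds)$. Let $Q$ be the law of a draw from $P$ whose $\cV$-coordinate is overwritten by $v$, independently, with probability $1-t$.

For $(\cD_n,\xi)$ to avoid $W_v$, none of the $n$ training points can be overwritten. If $\cV=\cY$, the test feature $X_{n+1}$ is unaffected, so $s_Q(W_v)\leq t^n(1-\ds)$. If $\cV=\cX$, the case of an overwritten test feature adds at most $t^n(1-t)\leq\frac1n$. Either way, $s_Q(W_v)<1-\delta$. With probability $t^N$ nothing in the data given to the test is overwritten, so Lemma~\ref{lem:trap} yields
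\[
\alpha\ \geq\ u_Q(W_v)\ \geq\ t^Nu_P(W_v)\ \geq\ t^N(1-B/M)\,\pi .
\]
Let $t^n\uparrow(1-\delta')/(1-\ds)$, and take $M=|\cV|$, or $M\to\infty$ if $\cV$ is infinite. This proves \eqref{eq:stat}.

\subsection{Computational limit: greedy peeling}\label{sec:comp}
Put $k=B/n$.

\begin{Lemma}\label{lem:peel}
Suppose the queries are partitioned into finitely many traps, called cells, each containing $(\cD_n,\xi)$ with probability at most $\eta$ under $P$. If $(k+1)\eta<1-\delta$, then
\[
\pi\leq\alpha\left(\frac{1-\ds-k\eta}{1-\delta-(k+1)\eta}\right)^{k}.
\]
\end{Lemma}
\begin{proof}
We build a trap $W$ one cell at a time, tracking $u=u_P(W)$ and $s=s_P(W)$. We start from $W=\varnothing$, where $u=\pi$ and $s=1-\ds$, and continue as long as $s\geq1-\delta$.

Say that adding cell $i$ to the current trap would lower $u$ by $h_i$ and $s$ by $p_i\leq\eta$. The query $(\cD_n,\xi)$ lies in exactly one cell, while a run meets at most $k$ cells. Therefore
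\begin{equation}\label{eq:count}
\sum_ip_i=s,\qquad\sum_ih_i\leq ku .
\end{equation}
Hence some cell has $p_i>0$ and $h_i/u\leq kp_i/s$. Add that cell. Since $kp_i\leq k\eta<s$, the value of $u$ stays positive, and $\log u$ falls by at most
\[
\log\left(1+\frac{kp_i}{s-kp_i}\right)\ \leq\ \frac{kp_i}{s-k\eta}\ \leq\ \int_{s-p_i}^{s}\frac{k\,dx}{x-k\eta}.
\]
Each step uses a new cell, so the process stops, and it does so with $1-\delta-\eta\leq s<1-\delta$. Then $u\leq\alpha$ by Lemma~\ref{lem:trap}. Summing over the steps gives
\[
\log\frac\pi\alpha\ \leq\ \int_{1-\delta-\eta}^{1-\ds}\frac{k\,dx}{x-k\eta},
\]
which is the claim.
\end{proof}

Now cut $[0,1]$ into intervals of length at most $\eta$, and group the queries by the interval containing their seed. Letting $\eta\to0$ in Lemma~\ref{lem:peel} gives \eqref{eq:comp}, and Theorem~\ref{thm:main} is proved.\qed

\appendix
\section{Extension to black-box models}\label{app:models}
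Suppose the test sees the fitted models only by evaluating them at points of its choice, at most $\Beval$ times in total. This is a special case of Definition~\ref{def:test}, so Theorem~\ref{thm:main} applies. There is also a fourth bound.

\begin{Theorem}[{\citealp[Theorem 3]{LB}}]
For such a test, under the hypotheses of Theorem~\ref{thm:main},
\[
\bbP_P\{\hT=1\}\leq\alpha\cdot\frac{\left(\frac{1-\ds}{1-\delta}\right)^{(N_\ell+N_u)/(n+1)}}{1-\big(\frac{B+\Beval}{|\cX|}\wedge1\big)}.
\]
\end{Theorem}
\begin{proof}
For $v\in\cX$, let $u_Q$ be the probability that the test returns $1$ without ever training on or evaluating at the feature $v$. Let $s_Q=\bbP_Q\{\cS\textnormal{ and }v\notin\{X_1,\dots,X_{n+1}\}\}$. Define $\cA_L(\cD;\xi)(x)=L$ if $|\cD|=n$ and $v$ either occurs in $\cD$ or equals $x$, and leave all other predictions unchanged. With this $\cA_L$, the proof of Lemma~\ref{lem:trap} shows that $s_Q<1-\delta$ implies $u_Q\leq\alpha$.

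Among any $M$ distinct features, some $v$ has $u_P\geq(1-(B+\Beval)/M)\pi$. Take $t>0$ with $t^{n+1}<(1-\delta)/(1-\ds)$, and form $Q$ by overwriting features as in Section~\ref{sec:stat}. Then $s_Q\leq t^{n+1}(1-\ds)<1-\delta$, so $\alpha\geq u_Q\geq t^{N_\ell+N_u}u_P$. Pass to the limit in $t$ and $M$ as before.
\end{proof}

\section{Proof of Theorem~\ref{thm:det}}\label{app:det}
If $\cA$ is deterministic and membership in $W$ does not depend on the seed, then $\cA_L$ is deterministic. So Lemmas~\ref{lem:trap} and~\ref{lem:peel} remain true for traps and cells that ignore the seed. The traps $W_v$ are of this kind, which gives \eqref{eq:stat}. For \eqref{eq:det} we need small cells of this kind.

\paragraph{The cells.}
By the assumption on atoms, $\cX\times\cY$ can be cut into finitely many pieces of mass less than $0.2$. Line up the pieces, and break the line where the cumulative mass first reaches $\frac14$, $\frac12$ and $\frac34$. This gives four bins with masses $q_1,\dots,q_4>\frac1{20}$. Group the queries by the numbers $(n_1,\dots,n_4)$ of their points in the bins.

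By Stirling's bounds, $\bbP\{\Poi(n)=n\}\geq1/(e\sqrt n)$, and every value of a $\Poi(\lambda)$ variable has probability at most $\lambda^{-1/2}$. (The latter is trivial for $\lambda<1$. Otherwise the mode $j=\lfloor\lambda\rfloor\geq\lambda/2$ has probability at most $e^{-j}j^j/j!\leq(2\pi j)^{-1/2}$, with $\pi$ here the usual constant.) Independent Poisson variables conditioned on their sum are multinomial, so each cell has probability
\[
\frac{\prod_{j=1}^4\bbP\{\Poi(nq_j)=n_j\}}{\bbP\{\Poi(n)=n\}}\ \leq\ e\sqrt n\left(\frac{20}{n}\right)^2=\frac{1}{cn^{3/2}}=:\eta .
\]

\paragraph{Applying Lemma~\ref{lem:peel}.}
Put $a=1-\ds$, $b=1-\delta-\frac1n$ and $R=a/b$. We may assume $e^{1-c\sqrt n}R^k<1$, since otherwise \eqref{eq:det} is trivial. Taking logarithms, and using $c\sqrt n=1/(n\eta)$ and $\log R\geq1-1/R$, we get
\[
\eta+k\eta\,(1-1/R)<\tfrac1n .
\]
Since $1-1/R=(a-b)/a\geq1/(na)$, this implies $k\eta<a$. It also rearranges to
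\[
1-\delta-(k+1)\eta\ >\ b-\frac{k\eta}{R}\ =\ \frac{a-k\eta}{R}\ >\ 0 .
\]
Thus Lemma~\ref{lem:peel} applies and gives $\bbP_P\{\hT=1\}\leq\alpha R^k$.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
Allow queries of size $n-1$ as well as $n$. In the definition of $s_Q(W)$, require that neither $(\cD_n,\xi)$ nor $(\cD_{n-1},\xi)$ lies in $W$. Let $\cA_L$ return the constant $(-1)^{|\cD|}L$ on $W$. If one or both of these two queries lie in $W$, the gap between the two predictions tends to infinity with $L$. So the probability of the stability event for $\cA_L$ tends to $s_Q(W)$, and Lemma~\ref{lem:trap} still holds.

Group the queries by size and by seed interval, with intervals of length at most $\eta$. Let $w_i\in\{n-1,n\}$ be the size of the queries in cell $i$. The two queries above occupy one cell of each size, and the cells met by a run have total size at most $B$. In place of \eqref{eq:count} we thus have
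\[
\sum_iw_ip_i=(2n-1)s,\qquad\sum_iw_ih_i\leq Bu .
\]
So some cell has $p_i>0$ and $h_i/u\leq kp_i/s$, now with $k=B/(2n-1)$. The rest of the proof of Lemma~\ref{lem:peel} is unchanged, and letting $\eta\to0$ gives the bound.

To attain it, observe $\cS$ in $m$ independent trials, using disjoint data and fresh seeds. This costs $(2n-1)m=B$. If $\cS$ occurs every time, return $1$ with probability $\alpha/(1-\delta)^m$, and in all other cases return $0$. For every $(\cA,P,n)$, this test returns $1$ with probability $\alpha\big(\frac{1-\ds}{1-\delta}\big)^m$. It is therefore valid and attains the bound.\qed

\section{Symmetry up to a coupling of seeds}\label{app:sym}
Call $\cA$ \emph{weakly symmetric} if, for each data set $\cD$ and each reordering $\cD'$ of it, uniform seeds can be coupled so that $\cA(\cD;\xi)=\cA(\cD';\xi')$ almost surely. Suppose that $\cA$ is weakly symmetric and that \eqref{eq:valid} is assumed only for such algorithms. Traps that ignore the seed preserve weak symmetry, so only \eqref{eq:comp} and Proposition~\ref{prop:sharp} need attention. They still hold provided the models returned by $\cA$ are determined by their values on a fixed countable set. This covers countable $\cX$, as well as continuous models on a separable space.

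Indeed, encode those values injectively and measurably by a real number $g(\cD,\xi)$, and set
\[
V(\cD,\xi)=\Leb\{z\in[0,1]:g(\cD,z)<g(\cD,\xi)\}+\Leb\{z\in[0,\xi]:g(\cD,z)=g(\cD,\xi)\}.
\]
This is the distributional transform of $g(\cD,\xi)$, with ties broken by the seed. For each $\cD$, the variable $V$ is uniform and $g=F_{\cD}^{-1}(V)$ almost surely, where $F_{\cD}$ is the distribution function of $g(\cD,\xi)$ \citep{Ru}. Weak symmetry gives $F_{\cD}=F_{\cD'}$.

Now form the cells from intervals of $V$ instead of intervals of $\xi$. They still have probability at most $\eta$. If we couple the seeds so that $V(\cD,\xi)=V(\cD',\xi')$, then almost surely the two queries lie in the same cell and give the same model under $\cA$. Hence $\cA_L$ is weakly symmetric whenever $W$ is a union of cells. Preserving symmetry was the only purpose of requiring traps to be invariant under reordering, so both lemmas apply to these cells.

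\end{document}
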